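\documentclass[a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\B}{\mathcal B}
\newcommand{\W}{\mathbb W}
\newcommand{\hel}{\mathfrak h}
\newcommand{\sh}{\mathfrak e}
\newcommand{\s}{\mathfrak s}
\newcommand{\sg}{\mathrm{sg}}
\newcommand{\se}{\mathrm{se}}
\newcommand{\var}{\operatorname{var}}
\begin{document}
\title[Exact Minimax Risk for the Drift in Stationary Fractional SDE]{On the Exact Minimax Risk for the Drift Function in Stationary Fractional SDE}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
We observe $N$ independent copies, on a fixed interval $[0,T]$, of the stationary solution of $dX_t=b(X_t)dt+\sigma dB_t$, where $b$ is Lipschitz and dissipative and the fractional Brownian motion $B$ has Hurst index $H\in(1/2,1)$. The loss is the $\mathbb L^2$-error on the whole line, weighted by the square of the unknown stationary density. We construct a calculable estimator of $b$ which satisfies an oracle inequality with leading constant $1+o(1)$ and remainder $N^{-1+o(1)}$. We also determine the minimax risk on Sobolev balls of every order $\beta>1$, including its constant. The estimator attains it on all these balls at once.
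\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}
Let $B$ be a two-sided fractional Brownian motion with Hurst index $H\in(1/2,1)$, let $\sigma>0$, and let $X$ be the stationary solution of
\begin{equation}\label{sde}
dX_t=b(X_t)dt+\sigma dB_t.
\end{equation}
The constants $H$ and $\sigma$ are known. For some given $0<\lambda<L$, the unknown drift belongs to
\[
\B:=\Big\{b:\R\to\R\ :\ |b(0)|\le L,\quad -L\le\frac{b(x)-b(y)}{x-y}\le-\lambda\ \text{ for all }x\ne y\Big\}.
\]
The density of $X_0$ is denoted by $f_b$, or by $f$. The data are $N$ independent copies $X^1,\dots,X^N$ of $(X_t)_{t\in[0,T]}$, where $T>0$ is fixed and $N\to\infty$. Errors are measured by $\|\varphi\|_{f^2}^2:=\int_\R\varphi^2f^2$.

Much of the literature on Equation \eqref{sde} concerns a single long path. For a parametric drift, Kleptsyna and Le Breton \cite{KL} and Tudor and Viens \cite{TV} use the likelihood, Hu et al. \cite{HNZ} use Skorokhod's integral, and Panloup et al. \cite{PTV} fit the invariant distribution. Kernel estimators are studied in Saussereau \cite{Sau} and in Comte and Marie \cite{CM19}. For Brownian noise, Dalalyan \cite{Dal} attains adaptively the exact minimax constant for the loss $\|.\|_{f^2}^2$, in the tradition of Pinsker \cite{Pin}.

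For independent copies, Comte and Marie \cite{CM21} adapt to fractional noise the least squares method of Comte and Genon-Catalot \cite{CGC}, with a deterministic initial condition. They obtain the rate $N^{-2\beta/(2\beta+3)}$ for smoothness $\beta$, but for a quantity which involves an unobservable Skorokhod integral. Their calculable version needs pairs of paths driven by the same noise. The closest work to ours is Marie \cite{Mar}, which builds on \cite{Mar0} and has the present model and weight. With $f$ known, Theorem 4.7 of \cite{Mar} bounds the risk of a calculable fixed point estimator on a compact interval. For the trigonometric basis of dimension $m$, the bound is twice the squared bias of the projection of $bf$, plus a multiple of
\begin{equation}\label{marie}
m^3(N^{-1/2}T^{-1}+T^{2H-1}).
\end{equation}
So $T$ must tend to $0$, and the resulting rate $N^{-\beta(2H-1)/(2H(2\beta+3))}$ is always slower than $N^{-1/4}$. The recent calculable estimator of Amorino et al. \cite{AOS}, for fractional particle systems, also relies on a shrinking horizon. We know of no earlier exact constant for nonparametric drift estimation in our model.

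To describe our results, put
\[
\alpha:=H-\frac12,\qquad a:=\frac1H-1\in(0,1),\qquad
\kappa:=\frac{2^{1/(2H)}\,\Gamma(1+\frac1{2H})\tan(\pi\alpha)}{\pi(2H-1)\,\sigma^{1/H}},
\]
and $\F g(\xi):=\int e^{i\xi x}g(x)dx$. A \emph{filter} is an even function $w:\R\to[0,1]$ which is nonincreasing on $\R_+$. Let
\begin{equation}\label{oracle}
\mathcal R_N(g):=\inf_{w\text{ filter}}\frac1{2\pi}\int_\R\Big[(1-w(\xi))^2|\F g(\xi)|^2+w(\xi)^2\frac{|\xi|^{a-1}}{\kappa NT}\Big]d\xi.
\end{equation}
We construct an estimator $\widetilde b$, which uses neither $f$ nor any smoothness index, such that uniformly on $\B$,
\[
\E\|\widetilde b-b\|_{f^2}^2\le(1+o(1))\,\mathcal R_N(bf)+N^{-1+o(1)}
\]
(Theorem \ref{thm_oracle}). For the projection filter $\mathbf 1_{[-m,m]}$, the term \eqref{marie} is thus replaced by $m^a/(\pi a\kappa NT)$. This inequality is sharp. When $bf$ ranges over a Sobolev ball of order $\beta>1$ and radius $R$, Theorem \ref{thm_exact} shows that the minimax risk and the maximal risk of $\widetilde b$ are both equivalent to
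\begin{equation}\label{pinsker}
\mathfrak P_N(\beta,R):=\frac1a\big((2\beta+a)R^2\big)^{\frac a{2\beta+a}}
\Big(\frac{\beta}{\pi(\beta+a)\kappa NT}\Big)^{\frac{2\beta}{2\beta+a}}.
\end{equation}

As in \cite{KL,TV}, a fractional derivative turns each path into a semimartingale, so that It\^o integrals can replace Skorokhod integrals. The difficulty comes from stationarity. The variable $X_0$ depends on the unobserved past of $B$, which is correlated with the noise on $[0,T]$. Hence these It\^o integrals are biased, and the bias depends on $b$ on the whole line. We subtract the bias computed under an auxiliary estimator $\overline b$, fitted to the occupation measure of the paths. This leaves an error of almost parametric order, because two stationary solutions are almost as close in $\mathbb L^2(\Omega)$ as their densities are in Hellinger distance (Proposition \ref{prop_stab}). An iteration, in the spirit of the fixed point method of \cite{Mar}, then yields $\widetilde b$.

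Section \ref{sec_basics} gathers estimates on the stationary solution. Section \ref{sec_aux} studies $\overline b$, Section \ref{sec_oracle} studies $\widetilde b$, and Section \ref{sec_exact} establishes \eqref{pinsker}.

\section{Basics on the stationary solution}\label{sec_basics}
\noindent{\bf Notations:}
\begin{itemize}
\item $\|.\|$ is the norm of $\mathbb L^2(\R)$, and $\|\varphi\|_f^2:=\int|\varphi|^2f$. The $\mathbb L^2$-Sobolev space of order $r$ is $\W^r$, and $|g|_r^2:=(2\pi)^{-1}\int|\xi|^{2r}|\F g|^2$. The standard Gaussian density is $\gamma$. The Hellinger distance is $\hel(f,g):=\|\sqrt f-\sqrt g\|$, and likewise for probability measures.
\item For a random variable, $\|.\|_p$ is the norm of $\mathbb L^p(\Omega)$, and $\|.\|_\sg$, $\|.\|_\se$ are the sub-Gaussian and sub-exponential Orlicz norms.
\item $C$ and $\mathfrak c$ are positive constants which may change from line to line. Until Section \ref{sec_exact}, they depend only on $H,\sigma,T,\lambda,L$. The integer $N$ is large, and $\ell:=\log N$.
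\item A deterministic quantity is \emph{negligible} if it is $O(N^{-D})$ for every $D$, uniformly in the drifts and in the other free parameters. We write $x\preceq y$ when $x\le C\ell^Cy+\text{negligible}$. A function $F$ is \emph{tame} if $|F(x)|\le N^C(1+|x|)^C$.
\end{itemize}
The events $\{|U|>\mathfrak c\ell\|U\|_\sg\}$ and $\{|U|>\mathfrak c\ell^2\|U\|_\se\}$ have negligible probability. We use this without further comment to truncate random variables.

Let $W$ be a two-sided Brownian motion, and $(\mathcal G_t)$ the filtration of its increments. Write $W(q):=\int q\,dW$. We use the Mandelbrot--Van Ness representation
\[
\sigma B_t=\frac{\s}{\Gamma(1+\alpha)}\int_\R\big((t-u)_+^\alpha-(-u)_+^\alpha\big)dW_u,
\qquad \s^2:=\sigma^2\Gamma(2H+1)\sin(\pi H).
\]
The left-sided fractional integral $I^\alpha$ is inverted by the Marchaud derivative
\[
D^\alpha v(t):=\frac{\alpha}{\Gamma(1-\alpha)}\int_0^\infty\frac{v_t-v_{t-h}}{h^{1+\alpha}}dh,
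\]
whose Fourier multiplier has modulus $|\xi|^\alpha$ (see \cite{SKM}, Sections 5--7). By Plancherel's theorem,
\begin{equation}\label{gagliardo}
\|D^\alpha v\|^2=\mathfrak c_H\int_0^\infty\frac{\|v_{\cdot+h}-v\|^2}{h^{2H}}dh,
\qquad\mathfrak c_H:=\frac{\Gamma(2H)\sin(\pi\alpha)}{\pi}.
\end{equation}
We use Girsanov's theorem in the following form. Let $v$ be adapted, H\"older continuous of order larger than $\alpha$, and zero outside a deterministic compact interval. Put $q:=D^\alpha v/\s$. Replacing $W$ by $W+\int q$ replaces $\sigma dB$ by $\sigma dB+v\,dt$. If $\E e^{\|q\|^2/2}<\infty$, then for every integrable functional $\Theta$,
\begin{equation}\label{girsanov}
\E\,\Theta(W)=\E\big[\Theta\big(W+{\textstyle\int q}\big)\rho\big],\qquad\rho:=\exp\big(-W(q)-\tfrac12\|q\|^2\big).
\end{equation}

For $b\in\B$, the stationary solution $X$ is the unique solution of \eqref{sde} on $\R$ with at most polynomial growth at $-\infty$. It is the pathwise limit of the solutions started from $0$ at time $-n$, and it is adapted (see \cite{GKN,Hai}). Given a second drift $\overline b\in\B$, we denote by $\overline X$ its stationary solution for the same noise, and by $\overline f$ its density. The pair $(X,\overline X)$ is stationary. We put
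\[
Y:=\overline X-X\quad\text{and}\quad X^\vartheta:=X+\vartheta Y\ ;\ \vartheta\in[0,1].
\]
Gaussian bounds on $f$ are due to Li et al. \cite{LPS}. The next lemma includes a short proof of them, because we need uniformity on $\B$.

\begin{lemma}\label{lem_basic}
The following statements hold uniformly on $\B$.
\begin{enumerate}
\item $\|X_0\|_\sg\le C$, $\|X_t-X_0-\sigma B_t\|_\sg\le C|t|$ and $\|X_t-X_0\|_\sg\le C|t|^H$.
\item For $0<t-r\le T+1$, the conditional density of $X_t^\vartheta$ given $\mathcal G_r$ is at most $C(t-r)^{-H}$. Moreover, $\mathfrak ce^{-Cx^2}\le f(x)\le Ce^{-\mathfrak cx^2}$.
\item $\var\Phi(X_0)\le C\|\Phi'\|_f^2$ for every $\Phi\in C^1(\R)$ whose derivative has polynomial growth.
\item If $m\ge1$ and $\|b^{(n)}\|_\infty\le C_nm^{n-1}$ for all $n\ge1$, then $|\F f(\xi)|\le C_n'(m/|\xi|)^n$ for all $n$, where $C_n'$ does not depend on $m$.
\end{enumerate}
\end{lemma}

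\begin{proof}
(1) Let $O$ be the Gaussian stationary solution for the drift $-\lambda x$. Dissipativity gives $|X_0-O_0|\le\int_{-\infty}^0e^{\lambda u}(L+2L|O_u|)du$. This proves the first bound, and the other two follow from \eqref{sde}.

(2) Let $\zeta:=(W_t-W_r)/\sqrt{t-r}$, and condition on $\mathcal G_r$ and on the bridge of $W$ on $[r,t]$. On this interval, $\sigma(B_u-B_r)$ depends on $\zeta$ through the term $\mathfrak c\,\zeta(u-r)^{H+1/2}/\sqrt{t-r}$, which is monotone in $u$. The difference of the solutions for two values of $\zeta$ solves a linear equation with coefficient in $[-L,-\lambda]$. Hence $X_t^\vartheta=\Xi(\zeta)$, where the Lipschitz function $\Xi$ is independent of $\zeta$ and
\[
\mathfrak c(t-r)^H\le\Xi'\le C(t-r)^H.
\]
This bounds the conditional density. For $t-r=1$ and $\vartheta=0$, it shows that $f(x)$ lies between $\mathfrak c\E e^{-C(x-\Xi(0))^2}$ and $C\E e^{-\mathfrak c(x-\Xi(0))^2}$. We conclude because $|\Xi(0)|\le|X_t|+C|\zeta|$ is sub-Gaussian.

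(3) A deterministic shift of $W$ by $\int q$ moves $X_0$ by at most $\s\int_{-\infty}^0e^{\lambda u}I^\alpha|q|(u)du\le C\|q\|$. So the Malliavin derivative of $X_0$ is bounded, and the Gaussian Poincar\'e inequality applies.

(4) Take $t-r=1$ in (2). Differentiating the equation with respect to $\zeta$ gives, by induction, $|\Xi^{(n)}|\le C_n''m^{n-1}$. Now integrate by parts $n$ times in $\int e^{i\xi\Xi(z)}\gamma(z)dz$.
\end{proof}

Let $\mathcal A_k$ be the set of complex functions $\psi$ with $\|\psi\|\le1$ and spectrum in $\{k\le|\xi|\le2k\}$. They satisfy $\|\psi'\|\le2k$ and $\|\psi\|_\infty\le C\sqrt k$. The next proof freezes the drift during a short time, as in Fournier and Printems \cite{FP}.

\begin{lemma}\label{lem_freeze}
Let $\ell\le k\le N$, $\psi\in\mathcal A_k$ and $\delta:=(\ell/k)^{1/H}$. If $U$ is $\mathcal G_{-\delta}$-measurable, then
\begin{equation}\label{freeze1}
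|\E[\psi(X_0^\vartheta)U]|\le C\ell^2\delta\|U\|_2.
\end{equation}
If moreover $\|U\|_\sg\le1$, then
\begin{equation}\label{freeze2}
|\E[(\psi(\overline X_0)-\psi(X_0))U]|\preceq k(\|Y_\delta-Y_0\|_2+\delta\|Y_0\|_2).
\end{equation}
Without the measurability condition, the left-hand side of \eqref{freeze2} is $\preceq k\|Y_0\|_2$.
\end{lemma}

\begin{proof}
On $[-\delta,0]$, replace the drift of $X^\vartheta$ by its value at time $-\delta$. This gives $X_0^\vartheta=M+\mathfrak c\delta^H\zeta+\mathcal E$. Here $M$ is $\mathcal G_{-\delta}$-measurable, $\zeta$ is standard Gaussian and independent of $\mathcal G_{-\delta}$, and $\|\mathcal E\|_\sg\le C\delta^{1+H}$. Since $k\delta^H=\ell$, the function $x\mapsto\E\psi(x+\mathfrak c\delta^H\zeta)$ is uniformly negligible. Since $X_0^\vartheta$ has a bounded density, up to a negligible term,
\[
\|\psi(X_0^\vartheta)-\psi(X_0^\vartheta-\mathcal E)\|_2\le\int_{|z|\le\ell\delta^{1+H}}\|\psi'(X_0^\vartheta+z)\|_2dz\le C\ell k\delta^{1+H}=C\ell^2\delta.
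\]
As $\delta\ge N^{-2}$, this proves \eqref{freeze1}.

Next, $\psi(\overline X_0)-\psi(X_0)=\int_0^1\psi'(X_0^\vartheta)Y_0d\vartheta$ and $\|\psi'(X_0^\vartheta)\|_2\le Ck$. Truncating $U$ and using the Cauchy--Schwarz inequality gives the last assertion. For \eqref{freeze2}, split $Y_0=(Y_0-Y_{-\delta})+Y_{-\delta}$. Treat the first part in the same way, and apply \eqref{freeze1} to $\psi'/(2k)$ and $Y_{-\delta}U$.
\end{proof}

Taking $U=1$ and $N=k$ in \eqref{freeze1} shows that $\sup_{b\in\B}\|f_b\|_{\W^r}<\infty$ for $r<1/H$. To add a weight, let $(\chi_j)_{j\in\mathbb Z}$ be a partition of unity made of the integer translates of a test function. If $|u(x)|\le Ce^{-\mathfrak cx^2}$ and $0<r'<r$, interpolation between $\mathbb L^2$ and $\W^r$ gives
\begin{equation}\label{interp}
\sum_j(1+|j|)\|\chi_ju\|_{\W^{r'}}\le C_{r,r'}\|u\|_{\W^r}^{r'/r}.
\end{equation}
In particular,
\begin{equation}\label{regularity}
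\|f'\|_{\mathbb L^1(\R)}+\|bf\|_{\W^1}\le C.
\end{equation}

The last lemma of this section describes the law of $(X_0,X_t)$. Its errors are relative, so it remains useful in the tails of $f$.

\begin{lemma}\label{lem_pair}
There is a constant $C_0$ with the following properties, where \emph{small} means at most $\ell^{-C_0}$. Let $F,\varphi,\psi$ be tame and $|t|\le T$.
\begin{enumerate}
\item If $\sh\in C^2(\R)$ is supported in $[-T-1,T+1]$ and $\|\sh\|_{C^2}$ is small, then
\[
|\E F(X_0+\sh_0,X_t+\sh_t)-\E F(X_0,X_t)|\preceq\|\sh\|_{C^2}^{1/2}\,\E|F(X_0,X_t)|.
\]
\item If $|t|$ is small and $\zeta$ is a standard Gaussian variable independent of $W$, then
\[
|\E F(X_0,X_t)-\E F(X_0,X_0+\sigma|t|^H\zeta)|\preceq|t|^{a/2}\,\E|F(X_0,X_0+\sigma|t|^H\zeta)|.
\]
\item If $\delta\le|t|$ is small and $\varphi$ is bounded by $N^C$, with spectrum in $\{|\xi|\ge\ell\delta^{-H}\}$, then
\[
|\E[\varphi(X_0)\psi(X_t)]|\preceq\delta\|\varphi\|_f\|\psi\|_f.
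\]
\end{enumerate}
In (1) and (2), the factor in front of the last expectation, logarithms included, is at most $1/2$.
\end{lemma}

\begin{proof}
Step 1 computes the Girsanov density of a deterministic shift of the path. Step 2 uses it to resample one coordinate of the path, and Steps 3 and 4 choose this coordinate. We write $F(X)$ for $F(X_0,X_t)$.

\smallskip\noindent{\bf Step 1.} Let $\sh$ be a deterministic function whose derivative is H\"older continuous of order larger than $\alpha$. Assume that it is supported in an interval of length $C\delta$, and that
\[
|\sh_u-\sh_r|\le C(|u-r|\wedge d)^H.
\]
Put $\varepsilon:=\sqrt{\delta d}$ and $q:=D^\alpha\dot\sh/\s$. In each application, $\|q\|\le2$, and $\varepsilon$ is below any prescribed power of $1/\ell$ if $C_0$ is large enough.

For $|z|\le\ell$, the process $X+z\sh$ solves \eqref{sde} with the additional drift $z\dot\sh+v^z$, where $v^z:=b(X)-b(X+z\sh)$. We have $\|v^z_{u+h}-v^z_u\|_\sg\le C\ell(h\wedge d)^H$, and this increment vanishes outside a set of times $u$ of measure $C\delta$. Let $q^z:=D^\alpha v^z/\s$. By \eqref{gagliardo}, the variable $\|q^z\|$ has sub-Gaussian norm at most $C\ell\varepsilon$. Then $\|W(q^z)\|_\se\le C\ell\varepsilon$, because $(\E e^{xW(q^z)})^2\le\E e^{2x^2\|q^z\|^2}$ for real $x$. So \eqref{girsanov} applies to the shift $X\mapsto X+z\sh$, with density
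\begin{equation}\label{rho}
\rho_z=\exp\big(-zW(q)-\tfrac12z^2\|q\|^2+r_z\big),\qquad\|r_z\|_\se\le C\ell^2\varepsilon.
\end{equation}
Truncation and H\"older's inequality show that
\begin{equation}\label{trunc}
\|r\|_\se\le C\ell^2\varepsilon\ \text{ and }\ \|U\|_4\le N^C\quad\Longrightarrow\quad\E|U(e^r-1)|\preceq\varepsilon\,\E|U|.
\end{equation}
For (1), take $z=\delta=1$ and $d=\|\sh\|_{C^2}$, so that $\|q\|\le Cd$. We get $|\E F(X)-\E F(X+\sh)|\preceq\varepsilon\E|F(X+\sh)|$. The same bound for $|F|$ allows us to replace the last expectation by $\E|F(X)|$.

\smallskip\noindent{\bf Step 2.} Assume also that $|\|q\|-1|\le C\varepsilon$. Let $\widehat\zeta$ be a functional of $W$ with $\|\widehat\zeta-W(q)\|_\sg\le C\varepsilon$. Suppose that the shift turns $\widehat\zeta$ into $\widehat\zeta+z+\mu_z$, with $\|\mu_z\|_\sg\le C\ell\varepsilon$. Then, up to a negligible term,
\[
\E F(X)=\int_{-\ell}^\ell\E[F(X)\gamma(\widehat\zeta-z)]dz=\int_{-\ell}^\ell\E[F(X+z\sh)\gamma(\widehat\zeta+\mu_z)\rho_z]dz.
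\]
By \eqref{rho}, $\gamma(\widehat\zeta+\mu_z)\rho_z=\gamma(\widehat\zeta+z)e^{r_z'}$ with $\|r_z'\|_\se\le C\ell^2\varepsilon$. Remove $e^{r_z'}$ by \eqref{trunc}, extend the integral to $\R$, and take $\widehat\zeta+z$ as the new variable. This gives
\begin{equation}\label{resample}
|\E F(X)-\E F(X')|\preceq\varepsilon\,\E|F(X')|,\qquad X':=X+(\zeta-\widehat\zeta)\sh.
\end{equation}
As before, $\E|F(X')|$ may be replaced by $\E|F(X)|$.

\smallskip\noindent{\bf Step 3.} For (2), write $B_t/|t|^H=W(q^*)$ with $\|q^*\|=1$, and put $\sh^*_u:=\sigma|t|^{-H}\E(B_uB_t)$. Then $\dot\sh^*=\s I^\alpha q^*$, and this function is $(2H-1)$-H\"older continuous. The covariance formula for $B$ gives
\[
|\sh^*_u-\sh^*_r|\le\sigma|u-r|^H,\qquad\sup_{[-2,2]}|\sh^*|\le C|t|^{1-H},
\]
and $|\partial_u^j\sh_u^*|\le C|t|^{1-H}|u|^{2H-1-j}$ for $|u|\ge1$ and $j\le2$. Let $\sh:=\omega\sh^*$, where $\omega$ is smooth, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Splitting the Marchaud integral at $h=(1+|u|)/2$, we find
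\[
|D^\alpha(\dot\sh^*-\dot\sh)(u)|\le C|t|^{1-H}(1+|u|)^{H-3/2}.
\]
Hence $\|q-q^*\|\le C|t|^{1-H}$. Take $\delta=1$ and $d=|t|^a$, so that $\varepsilon=|t|^{a/2}\ge|t|^{1-H}$. By Lemma \ref{lem_basic}.(1), Step 2 applies to $\widehat\zeta:=(X_t-X_0)/(\sigma|t|^H)$, with $\mu_z=0$. Since $\sh_0=0$ and $\sh_t=\sigma|t|^H$, Inequality \eqref{resample} is (2).

\smallskip\noindent{\bf Step 4.} For (3), take $\sh_u:=\delta^H\omega(u/\delta)$, where now $\omega\in C_c^\infty((-1,1))$ and $\omega(0)>0$. By scaling, $\|q\|$ does not depend on $\delta$, and we normalize it to $1$. Step 2 applies with $d=\varepsilon=\delta$, $\widehat\zeta=W(q)$ and $\mu_z=\langle q,q^z\rangle$. Here $X_t'=X_t$, while $X_0'$ contains the independent term $\omega(0)\delta^H\zeta$. Averaging $\varphi$ over this term gives a uniformly negligible function, by the condition on its spectrum. So $\E[\varphi(X_0')\psi(X_t')]$ is negligible. Now (3) follows from \eqref{resample} and the Cauchy--Schwarz inequality.
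\end{proof}

\section{An error bound on the auxiliary estimator $\overline b$}\label{sec_aux}
We first show that the stationary density determines the stationary solution in an almost Lipschitz way.

\begin{proposition}\label{prop_stab}
For $b,\overline b\in\B$ and $\hel:=\hel(f,\overline f)$,
\[
\|Y_0\|_2+\sup_{0<h\le1}\frac{\|Y_h-Y_0\|_2}{\sqrt h}+\sup_{\xi\in\R}\frac{|\F(bf-\overline b\,\overline f)(\xi)|}{1+|\xi|}\preceq\hel.
\]
\end{proposition}

\begin{proof}
Put $\varphi:=\overline b-b$, $\mathfrak y:=\|Y_0\|_2$ and $V(h):=\E(\int_0^h\varphi(X_t)dt)^2$. Since $\dot Y=\varphi(X)+\overline b(\overline X)-\overline b(X)$,
\begin{equation}\label{VY}
\big|V(h)^{1/2}-\|Y_h-Y_0\|_2\big|\le Lh\mathfrak y.
\end{equation}
Steps 1 and 2 bound a negative order norm of $\varphi$ by $\mathfrak y$. Step 3 bounds $\mathfrak y$ by $\hel$, and Step 4 treats the Fourier transform.

\smallskip\noindent{\bf Step 1.} Let $\tau:=\ell^{-C_1}$, where $C_1$ is large and will be fixed in Step 2. The constants of the present step do not depend on $C_1$. By Lemma \ref{lem_pair}.(1), every tame $\psi$ satisfies $\|\psi(\cdot+z)\|_f\le2\|\psi\|_f+\text{negligible}$ for $|z|\le\ell^4\tau^H$. Therefore, if $|\mathcal K(x)|\le Ce^{-\mathfrak c|x|^{1/2}}$ and $r\le\tau^H$,
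\begin{equation}\label{conv}
\|r^{-1}\mathcal K(\cdot/r)*\psi\|_f\le C\|\psi\|_f+\text{negligible}.
\end{equation}
This decay holds for the kernel of any compactly supported Fourier multiplier of Gevrey class $2$. Choose an even function $\chi$ of this class, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Let $\Pi_k$ be the operator with multiplier $\chi(\cdot/k)$, and let $P_t$ be the convolution with $\mathcal N(0,\sigma^2|t|^{2H}/2)$. Put
\[
\mathfrak n(t):=\|P_t\varphi\|_f,\qquad A^2:=\sup_{0<t\le\tau}t\,\mathfrak n(t)^2,\qquad K(t):=\E[\varphi(X_0)\varphi(X_t)].
\]
The function $\mathfrak n$ is bounded. For $k\ge\tau^{-H}$, the operator $\Pi_k$ is $P_{k^{-1/H}}$ followed by a convolution as in \eqref{conv}. Hence
\begin{equation}\label{LP}
\|\Pi_k\varphi\|_f\preceq k^{1/(2H)}A.
\end{equation}
We claim that, with $\eta_0:=\min(a,H)/2$,
\begin{equation}\label{cov}
|K(t)-\mathfrak n(t)^2|\preceq t^{\eta_0-1}A^2\ ;\quad 0<t\le\tau.
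\end{equation}
Let $k:=\ell t^{-H}$, $\psi_j:=\Pi_{2^jk}\varphi$ and $\delta_j:=2^{-j/H}t$. The function $\psi_{j+1}-\psi_j$ is bounded, with spectrum in $\{|\xi|\ge\ell\delta_j^{-H}\}$. Lemma \ref{lem_pair}.(3), used at times $t$ and $-t$, and Inequality \eqref{LP} give
\[
|\E[\psi_{j+1}(X_0)\psi_{j+1}(X_t)]-\E[\psi_j(X_0)\psi_j(X_t)]|\preceq\delta_j(\|\psi_j\|_f+\|\psi_{j+1}\|_f)^2\preceq A^2.
\]
Since $\|\varphi-\psi_j\|_\infty\le C2^{-j}$, it is enough to sum over $j\le\ell^2$. So $|K(t)-\E[\psi_0(X_0)\psi_0(X_t)]|\preceq A^2$.

Let $U,U'$ be independent $\mathcal N(0,\sigma^2t^{2H}/2)$ variables, independent of $X$. Lemma \ref{lem_pair}.(2) replaces $(X_0,X_t)$ by $(X_0,X_0+U'-U)$. Given $(U,U')$, Lemma \ref{lem_pair}.(1) replaces this pair by $(X_0+U,X_0+U')$. Thus
\[
\big|\E[\psi_0(X_0)\psi_0(X_t)]-\|P_t\psi_0\|_f^2\big|\preceq t^{\eta_0}\|\psi_0\|_f^2\preceq t^{\eta_0-1}A^2.
\]
Finally, $P_t(\varphi-\psi_0)$ is uniformly negligible because $kt^H=\ell$. This proves \eqref{cov}.

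\smallskip\noindent{\bf Step 2.} By stationarity, $V(h)=2\int_0^h(h-t)K(t)dt$. By \eqref{conv}, $\mathfrak n(t)\le C\mathfrak n(t')+\text{negligible}$ for $t'\le t\le\tau$. It follows that $A^2\le C\int_0^{\tau/2}\mathfrak n^2+\text{negligible}$. With \eqref{cov}, we get
\[
V(\tau)/\tau\ge(\mathfrak c-C\ell^C\tau^{\eta_0})A^2-\text{negligible}.
\]
Fix $C_1$ so that the bracket is at least $\mathfrak c/2$. As $V(\tau)\le C\mathfrak y^2$ by \eqref{VY}, we obtain $A\preceq\mathfrak y$.

In the other direction, $\int_0^\tau\mathfrak n^2\le Ce^{-\ell^2}+\ell^2A^2$. So \eqref{cov} gives $V(h)/h\preceq A^2$ for $h\le\tau$. Using \eqref{VY} for $h\in[\tau,1]$, we conclude that
\begin{equation}\label{reverse}
A+\sup_{0<h\le1}(V(h)/h)^{1/2}\preceq\mathfrak y.
\end{equation}

\smallskip\noindent{\bf Step 3.} Let $\Phi$ be a primitive of $\varphi$. Whatever the sign of $Y_t$, dissipativity gives
\[
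\int_{X_t}^{\overline X_t}\overline b\ge Y_t\overline b(\overline X_t)+\frac\lambda2Y_t^2
\quad\text{and}\quad
\int_{X_t}^{\overline X_t}b\le Y_tb(X_t)-\frac\lambda2Y_t^2.
\]
So $\Phi(\overline X_t)-\Phi(X_t)\ge Y_t\dot Y_t+\lambda Y_t^2$. Since $\E(Y_t\dot Y_t)=0$ by stationarity,
\[
\lambda\mathfrak y^2\le\Delta:=\int\Phi\,(\overline f-f).
\]
Let $S$ and $\overline S$ be the standard deviations of $\Phi(X_0)$ and $\Phi(\overline X_0)$. Center $\Phi$ under $f$, factor $\overline f-f$ as a difference of squares, and use the Cauchy--Schwarz inequality. This yields $\Delta\le\hel(S+\overline S+\Delta)$.

To bound $S$, put $k_j:=2^j\tau^{-H}$ and write $\Phi=\Pi_{k_0}\Phi+\sum_{j\ge0}(\Pi_{2k_j}-\Pi_{k_j})\Phi$. The $j$-th term of the sum is $k_j^{-1}$ times a convolution of $\Pi_{4k_j}\varphi$ as in \eqref{conv}. Use Lemma \ref{lem_basic}.(3) for $\Pi_{k_0}\Phi$, and then \eqref{LP} and \eqref{reverse}. Since $2H>1$,
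\[
S\preceq\Big(\tau^{-1/2}+\sum_{j\ge0}k_j^{-1+1/(2H)}\Big)A\preceq\mathfrak y.
\]
By symmetry, $\overline S\preceq\mathfrak y$. If $\hel\le1/2$, then $\mathfrak y^2\preceq\hel\mathfrak y$, hence $\mathfrak y\preceq\hel$. If $\hel>1/2$, this is obvious. With \eqref{VY} and \eqref{reverse}, the first two terms of the statement are bounded.

\smallskip\noindent{\bf Step 4.} Let $M(h):=h^{-1}\E[e^{i\xi X_0}\int_0^h\varphi(X_t)dt]$, which tends to $\F(\varphi f)(\xi)$ as $h\to0$. We have $|M(1)|\le V(1)^{1/2}$ and, by stationarity,
\[
|M(h)-M(2h)|=\frac1{2h}\Big|\E\Big[(e^{i\xi X_h}-e^{i\xi X_0})\int_h^{2h}\varphi(X_t)dt\Big]\Big|\le C|\xi|h^\alpha\Big(\frac{V(h)}h\Big)^{1/2}.
\]
Summing over dyadic $h$ gives $|\F(\varphi f)(\xi)|/(1+|\xi|)\preceq\mathfrak y$. It remains to note that
\[
|\F(\overline b\,\overline f-\overline bf)(\xi)|=|\E[\overline b(\overline X_0)e^{i\xi\overline X_0}-\overline b(X_0)e^{i\xi X_0}]|\le C(1+|\xi|)\mathfrak y.\qedhere
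\]
\end{proof}

Put $n:=\lfloor N/\ell^2\rfloor$. Let $\widehat f$ be the histogram, with bins $[j/N,(j+1)/N)$, of the occupation measure $(nT)^{-1}\sum_{i\le n}\int_0^T\delta_{X_t^i}dt$. By Lemma \ref{lem_basic}.(2) and \eqref{regularity}, the family $(f_b)_{b\in\B}$ is totally bounded in $\mathbb L^1(\R)$. So we can fix a finite set $\B_N\subset\B$ whose densities form an $N^{-1/2}$-net of this family for $\hel$. The auxiliary estimator is
\[
\overline b\in\arg\min_{c\in\B_N}\hel(f_c,\widehat f).
\]
It is a minimum Hellinger distance estimator (Beran \cite{Ber}), fitted to the invariant distribution as in \cite{PTV}.

\begin{proposition}\label{prop_aux}
Uniformly on $\B$, $\E\,\hel(f_{\overline b},f)^2\le C\ell^3/N$.
\end{proposition}

\begin{proof}
Let $p_j$ and $\widehat p_j$ be the masses of the $j$-th bin under $f$ and $\widehat f$. Then $\E\widehat p_j=p_j$ and, by Lemma \ref{lem_basic}.(2),
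\[
\var\widehat p_j\le\frac{Cp_j}{nN}\iint_{0<r<t<T}(t-r)^{-H}drdt\le\frac{Cp_j}{nN}.
\]
So $\E(\sqrt{\widehat p_j}-\sqrt{p_j})^2\le\min(C/(nN),2p_j)$. Use the first bound for the bins meeting $[-\ell,\ell]$, and the second for the others. This gives $\E\,\hel(\widehat f,\E\widehat f)^2\le C\ell/n$. By \eqref{regularity}, $\hel(\E\widehat f,f)^2\le\|\E\widehat f-f\|_{\mathbb L^1(\R)}\le C/N$. Finally, $\hel(f_{\overline b},f)\le2\hel(\widehat f,f)+N^{-1/2}$.
\end{proof}

\section{Construction of the estimator $\widetilde b$ and oracle inequality}\label{sec_oracle}
In this section, $D^\alpha$ acts on functions defined on $[0,T]$ and extended by $0$. If $u$ and $v$ are H\"older continuous of order larger than $2H-1$ on $[0,T]$, then
\begin{equation}\label{form}
\int_0^TD^\alpha u\,D^\alpha v=\mathfrak c_H\iint_{[0,T]^2}\frac{v_t(u_t-u_r)}{|t-r|^{2H}}drdt+\iint_{[0,T]^2}u_rv_t\,\varpi(dr,dt),
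\end{equation}
where $\varpi$ is a fixed finite signed measure. To see this, polarize \eqref{gagliardo}. The measure $\varpi$ collects the pairs of times of which one is outside $[0,T]$, and the term $-\int_T^\infty D^\alpha u\,D^\alpha v$. Both parts have finite mass because $2\alpha<1$. Since $2H-1<H$, Formula \eqref{form} applies to Lipschitz functions of $X$. We also need the identity
\begin{equation}\label{symbol}
\mathfrak c_H\int_\R\frac{1-e^{-\sigma^2\xi^2|h|^{2H}/2}}{|h|^{2H}}dh
=\frac{2\mathfrak c_H\Gamma(\frac1{2H})}{2H-1}\Big(\frac{\sigma^2\xi^2}2\Big)^{1-\frac1{2H}}=\s^2\kappa|\xi|^{1-a},
\end{equation}
which is the origin of the constant $\kappa$.

For a candidate drift $c\in\B$ and a bounded Lipschitz function $\psi$, put
\[
Z^c:=D^\alpha\Big[X-X_0-\int_0^\cdot c(X_t)dt\Big]\quad\text{and}\quad S_c(\psi):=\int_0^TD^\alpha[\psi(X)]\,dZ^c.
\]
Split the representation of $B$ at time $0$, as in Hairer \cite{Hai}. For $x>0$, the derivative of $t\mapsto\int_0^t(t-r)^{-\alpha}(r+x)^{\alpha-1}dr$ is $(x/t)^\alpha/(t+x)$. Hence
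\begin{equation}\label{semimart}
\begin{gathered}
dZ_t^c=D^\alpha[(b-c)(X)](t)dt+\s\,dW_t+\s G_tdt,\\
G_t:=\frac{\sin(\pi\alpha)}\pi\int_{-\infty}^0\frac{(|u|/t)^\alpha}{t+|u|}dW_u.
\end{gathered}
\end{equation}
So $S_c(\psi)$ is an It\^o integral. Its integrand and its integrator are explicit functions of the observed path. It is therefore calculable, as a limit of Riemann sums which do not involve $b$.

The process $G$ carries the unobserved past, and it creates the bias
\[
\mu_b(\psi):=\E_bS_b(\psi)=\s\,\E\int_0^TD^\alpha[\psi(X)](t)G_tdt=\int_0^T\E[\psi(X_r)U_r]dr.
\]
The last equality is the fractional integration by parts, which holds pathwise, with
\[
U_r:=\frac\s{\Gamma(1-\alpha)}\Big(\frac{G_r}{(T-r)^\alpha}+\alpha\int_r^T\frac{G_r-G_t}{(t-r)^{1+\alpha}}dt\Big).
\]
The variable $U_r$ is Gaussian and $\mathcal G_0$-measurable. Since $\|G_t\|_2=Ct^{-1/2}$ and $\|\dot G_t\|_2=Ct^{-3/2}$,
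\begin{equation}\label{Ur}
\|U_r\|_\sg\le C(r^{-H}+r^{-1/2}(T-r)^{-\alpha}).
\end{equation}
Like $c\mapsto f_c$, the map $c\mapsto\mu_c$ is deterministic and known. Let $\mathbf e_\xi(x):=e^{i\xi x}$, and let $\Lambda$ be the operator with Fourier multiplier $\Lambda(\xi):=\s^2\kappa T|\xi|^{1-a}$. Put
\[
k_0:=\exp((\log\ell)^2).
\]
Then $k_0=N^{o(1)}$, and $k_0$ grows faster than every power of $\ell$.

\begin{lemma}\label{lem_score}
There is $\eta>0$ such that, for $b,\overline b,c\in\B$, $k_0\le k\le N$ and $\psi\in\mathcal A_k$,
\begin{gather}
\Big|\E_bS_c(\psi)-\mu_{\overline b}(\psi)-\int(\Lambda\psi)(b-c)f\Big|\preceq k^{1-a}\big(k^{-\eta}\|b-c\|_{f^2}+\hel(f,\overline f)+N^{-1}\big),\label{mean}\\
\E_b|S_c(\psi)|^2\preceq k^{1-a}.\label{opnorm}
\end{gather}
Moreover, uniformly in $b$ and $c$,
\begin{equation}\label{trace}
\E_b|S_c(\mathbf e_\xi)|^2=(1+o(1))\,\s^2\Lambda(\xi)\quad\text{as }|\xi|\to\infty.
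\end{equation}
\end{lemma}

\begin{proof}
Put $\varphi:=b-c$. By \eqref{semimart}, $\E_bS_c(\psi)=\mu_b(\psi)+\mathcal I$, where $\mathcal I:=\E\int_0^TD^\alpha[\psi(X)]D^\alpha[\varphi(X)]$. Steps 1 and 2 treat these two terms, and Step 3 treats the second moments.

\smallskip\noindent{\bf Step 1.} Let $\delta:=(\ell/k)^{1/H}$. We have
\[
\mu_{\overline b}(\psi)-\mu_b(\psi)=\int_0^T\E[(\psi(\overline X_r)-\psi(X_r))U_r]dr.
\]
For $r\ge\delta$, the variable $U_r$ is $\mathcal G_{r-\delta}$-measurable, so \eqref{freeze2} applies after a time shift. For $r<\delta$, use the last assertion of Lemma \ref{lem_freeze}. By \eqref{Ur} and Proposition \ref{prop_stab},
\[
|\mu_{\overline b}(\psi)-\mu_b(\psi)|\preceq k(\delta^{1/2}+\delta^{1-H})\hel(f,\overline f)\preceq k^{1-a}\hel(f,\overline f).
\]

\smallskip\noindent{\bf Step 2.} We first check that
\begin{equation}\label{crude}
\E|\varphi(X_0)\psi(X_h)|\preceq\|\varphi\|_{f^2}\ ;\quad|h|\le T.
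\end{equation}
For small $|h|$, this follows from Lemma \ref{lem_pair}.(2) and the Cauchy--Schwarz inequality in $\mathbb L^2(\R)$. Otherwise, apply Lemma \ref{lem_pair}.(1) with a bump $\sh$ such that $\sh_0=0$, $\sh_h=z$ and $\|\sh\|_{C^2}\le C|z|h^{-2}$. For $|z|\le\ell^{-3C_0-1}$, it gives $\E|\varphi(X_0)\psi(X_h)|\preceq\E|\varphi(X_0)\psi(X_h+z)|$. Averaging over $z$, we find that the left-hand side is $\preceq\int|\varphi|f$. This integral is $\preceq\|\varphi\|_{f^2}$ because $f$ has Gaussian tails.

By \eqref{crude}, the contribution of $\varpi$ to $\mathcal I$ is $\preceq\|\varphi\|_{f^2}$. The rest of $\mathcal I$ is
\[
\mathfrak c_H\int_{-T}^T(T-|h|)\frac{Q(h)}{|h|^{2H}}dh,\qquad Q(h):=\E[\varphi(X_0)(\psi(X_0)-\psi(X_h))].
\]
Let $Q^0(h)$ be the same expectation with $X_0+\sigma|h|^H\zeta$ in place of $X_h$. By \eqref{symbol},
\[
T\mathfrak c_H\int_\R\frac{Q^0(h)}{|h|^{2H}}dh=\int(\Lambda\psi)\varphi f.
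\]
Since $\|\psi-\psi(\cdot+z)\|\le2(1\wedge k|z|)$, we have $|Q^0(h)|\le C(1\wedge k|h|^H)\|\varphi\|_{f^2}$. For small $|h|$, Lemma \ref{lem_pair}.(2) gives in the same way
\[
|Q(h)-Q^0(h)|\preceq|h|^{a/2}(1\wedge k|h|^H)\|\varphi\|_{f^2}.
\]
Fix $0<\eta<\min(a/2,2H-1)$, and compare the two integrals on three ranges.
\begin{itemize}
\item Since $|Q(h)|+|Q^0(h)|\le CN^2|h|^H$, the range $|h|\le N^{-3/(1-H)}$ contributes $O(1/N)$.
\item The range where $|h|$ is not small contributes $\preceq\|\varphi\|_{f^2}$, by \eqref{crude}.
\item On the remaining range, the difference is
\[
\preceq\|\varphi\|_{f^2}\int_\R|h|^{\eta-2H}(1\wedge k|h|^H)dh\le Ck^{1-a-\eta}\|\varphi\|_{f^2}.
\]
\end{itemize}
As $\eta<1-a$, this proves \eqref{mean}.

\smallskip\noindent{\bf Step 3.} The finite variation part of $S_c(\psi)$ is
\[
\int_0^T\psi(X_r)U_rdr+\int_0^TD^\alpha[\varphi(X)]D^\alpha[\psi(X)].
\]
Use \eqref{Ur}, Formula \eqref{form} with $u=\varphi(X)$, Lemma \ref{lem_basic}.(1) and Minkowski's inequality. They bound the norm of this part in $\mathbb L^2(\Omega)$ by $C\sup\{\|\psi(X_0)U\|_2:\|U\|_\sg\le1\}$. This is $\preceq1$ for $\psi\in\mathcal A_k$, and at most $C$ for $\psi=\mathbf e_\xi$. In both cases, the martingale part has second moment
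\[
\s^2\mathfrak c_H\int_0^T(T-h)\frac{\E|\psi(X_h)-\psi(X_0)|^2}{h^{2H}}dh+O(1).
\]
For $\psi\in\mathcal A_k$, bound the increment by $\int_{|z|\le\ell h^H}|\psi'(X_0+z)|dz$ if $|X_h-X_0|\le\ell h^H$, and by $\|\psi'\|_\infty|X_h-X_0|$ otherwise. Since $f$ is bounded, the numerator is at most $C(1\wedge\ell^2k^2h^{2H})$. This gives \eqref{opnorm}.

For $\psi=\mathbf e_\xi$, substitute $h=|\xi|^{-1/H}u$. By Lemma \ref{lem_basic}.(1), the numerator is at most $C(1\wedge u^{2H})$, and it tends to $2(1-e^{-\sigma^2u^{2H}/2})$ uniformly in $b$. Dominated convergence and \eqref{symbol} give \eqref{trace}.
\end{proof}

We can now define $\widetilde b$. Let $\overline b$ be the auxiliary estimator, $\overline f:=f_{\overline b}$ and $J:=\lceil\ell\rceil$. Split the paths not used by $\overline b$ into $3J$ disjoint groups, three for each $j\in\{1,\dots,J\}$. Their sizes are $n_j,n,n$, where $n_j:=n$ for $j<J$ and $n_J:=N-3Jn$. Thus $n_J/N\to1$.

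Put $k_p:=k_0(1+1/\ell)^p$, and let $P=O(\ell^2)$ be the last index with $k_P\le N$. For $p<P$, let $\langle.,.\rangle_{(p)}$ and $\|.\|_{(p)}$ be the inner product and the norm of $\mathbb L^2(\mathbb B_p,d\xi/2\pi)$, where $\mathbb B_p:=\{k_p\le|\xi|<k_{p+1}\}$.

Start from $c_0:=\overline b$. Given $c=c_{j-1}$, the next iterate is obtained as follows.
\begin{enumerate}
\item Let $\overline S_c$ be the average of $S_c$ over the first group of index $j$, and put
\[
y(\xi):=\F(c\overline f)(\xi)+\frac{\overline S_c(\mathbf e_\xi)-\mu_{\overline b}(\mathbf e_\xi)}{\Lambda(\xi)}.
\]
Define $y'$ and $y''$ in the same way from the other two groups. These functions have Hermitian symmetry, so their inner products are real.
\item For $p<P$, put
\[
v_p:=\frac1{2\pi}\int_{\mathbb B_p}\frac{|\xi|^{a-1}}{\kappa n_jT}d\xi,\qquad
\widehat E_p:=\langle y',y''\rangle_{(p)},\qquad
\widehat w_p:=\frac{(\widehat E_p)_+}{(\widehat E_p)_++v_p}.
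\]
Define $\widehat g$ by $\F\widehat g:=\F(\overline b\,\overline f)\mathbf 1_{(-k_0,k_0)}+\sum_{p<P}\widehat w_p\,y\,\mathbf 1_{\mathbb B_p}$.
\item Let $c_j$ minimize $\|\varphi\overline f-\widehat g\|$ over $\varphi\in\B$. That is, $c_j\overline f$ is the projection of $\widehat g$ on the closed convex subset $\overline f\B$ of $\mathbb L^2(\R)$.
\end{enumerate}
The estimator is $\widetilde b:=c_J$. The model-based centering in (1) is in the spirit of indirect inference \cite{GMR}. Item (2) is the blockwise shrinkage of Efromovich and Pinsker \cite{EP}, on weakly geometric blocks as in Cavalier and Tsybakov \cite{CT}.

\begin{theorem}\label{thm_oracle}
For every $T>0$, there is a sequence $\varepsilon_N\to0$, depending only on $H,\sigma,T,\lambda,L$, such that for all large $N$ and all $b\in\B$,
\[
\E_b\|\widetilde b-b\|_{f_b^2}^2\le(1+\varepsilon_N)\,\mathcal R_N(bf_b)+N^{-1+\varepsilon_N}.
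\]
\end{theorem}

\begin{proof}
Put $g:=bf$ and $\hel:=\hel(f,\overline f)$. Steps 1 and 2 study the $j$-th iteration conditionally on $\overline b$ and $c=c_{j-1}$. Step 3 solves the resulting recursion. By Lemma \ref{lem_basic}.(2),
\begin{equation}\label{weight}
\|\varphi(f-\overline f)\|\le C\hel\quad\text{for all }\varphi\in\B.
\end{equation}

\smallskip\noindent{\bf Step 1.} Let $u:=\E y$. Then
\[
(u-\F g)(\xi)=\F(c(\overline f-f))(\xi)+\frac{\E_bS_c(\mathbf e_\xi)-\mu_{\overline b}(\mathbf e_\xi)-\Lambda(\xi)\F((b-c)f)(\xi)}{\Lambda(\xi)}.
\]
The map $\psi\mapsto S_c(\psi)$ is linear, and it commutes with integration in $\xi$ by the stochastic Fubini theorem. So, by duality, \eqref{mean} bounds the $\mathbb L^2$-norm of the numerator on each of the $O(\ell)$ dyadic bands between $k_0$ and $N$. With \eqref{weight},
\[
\Delta:=\Big(\sum_p\|u-\F g\|_{(p)}^2\Big)^{1/2}\preceq k_0^{-\eta}\|c-b\|_{f^2}+\hel+N^{-1}.
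\]

\smallskip\noindent{\bf Step 2.} Let $E_p:=\|u\|_{(p)}^2$ and $\mathcal L_p(w):=(1-w)^2E_p+w^2v_p$. By \eqref{trace}, $\E\|y-u\|_{(p)}^2\le(1+o(1))v_p$. Since $\widehat w_p$ is independent of $y$,
\[
\E\|\widehat w_py-u\|_{(p)}^2\le(1+o(1))\,\E\mathcal L_p(\widehat w_p).
\]
The function $\mathcal L_p$ is minimal at $w_p^*:=E_p/(E_p+v_p)$, and
\[
\mathcal L_p(\widehat w_p)-\mathcal L_p(w_p^*)=(E_p+v_p)(\widehat w_p-w_p^*)^2\le\frac{(\widehat E_p-E_p)^2}{E_p+v_p}.
\]
Let $\Sigma_p$ be the covariance operator of $y'$ on $\mathbb B_p$. Its norm is at most $C\ell^C/N$ by \eqref{opnorm}, and its trace is at most $C\ell^2v_p$ by \eqref{trace}. Now $\E\widehat E_p=E_p$, and
\[
\var\widehat E_p=2\langle u,\Sigma_pu\rangle_{(p)}+\operatorname{tr}\Sigma_p^2\le C\ell^CN^{-1}(E_p+v_p).
\]
Hence $\sum_p\E\mathcal L_p(\widehat w_p)\le\sum_p\mathcal L_p(w_p^*)+C\ell^C/N$.

For a filter $w$ and $\xi\in\mathbb B_p$, we have $w(\xi)\le w(k_p)\le w(\xi/(1+1/\ell))$. So
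\[
\sum_p\big[(1-w(k_p))^2\|\F g\|_{(p)}^2+w(k_p)^2v_p\big]
\]
is at most $1+1/\ell$ times the quantity minimized in \eqref{oracle}, with $n_j$ in place of $N$. Replacing $\F g$ by $u$ changes the square root of this sum by at most $\Delta$. Therefore,
\[
\Big(\E\sum_p\|\widehat w_py-\F g\|_{(p)}^2\Big)^{1/2}\le(1+o(1))\mathcal R_{n_j}(g)^{1/2}+3\Delta+C\ell^CN^{-1/2}.
\]
The frequencies below $k_0$ contribute $\preceq k_0^{3/2}\hel$ to $\|\widehat g-g\|$, by Proposition \ref{prop_stab}. Those above $k_P$ contribute at most $C/N$, by \eqref{regularity}. Finally, $b\overline f$ belongs to $\overline f\B$, and the projection on this set is $1$-Lipschitz. With \eqref{weight}, this gives $\|c_j-b\|_{f^2}\le\|\widehat g-g\|+C\hel$.

\smallskip\noindent{\bf Step 3 (conclusion).} Let $r_j^2:=\E\|c_j-b\|_{f^2}^2$, now without conditioning. Steps 1 and 2, Minkowski's inequality, Proposition \ref{prop_aux} and the choice of $k_0$ give, uniformly in $j$ and $b$,
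\[
r_j\le(1+o(1))\mathcal R_{n_j}(g)^{1/2}+\ell^{-2}r_{j-1}+N^{-1/2+o(1)}.
\]
We have $r_0\le C$, $\ell^{-2(J-1)}\le1/N$ and $\mathcal R_{n_j}\le(N/n_j)\mathcal R_N$. Iterating, we get
\[
r_{J-1}\le C\ell\,\mathcal R_N(g)^{1/2}+N^{-1/2+o(1)}.
\]
Since $n_J/N\to1$, the last iteration yields $r_J\le(1+o(1))\mathcal R_N(g)^{1/2}+N^{-1/2+o(1)}$. We conclude with $(x+x')^2\le(1+1/\ell)x^2+(1+\ell)x'^2$.
\end{proof}

\section{The exact minimax risk}\label{sec_exact}
Fix $b_\star\in C^\infty(\R)$ with bounded derivatives of all positive orders, such that $|b_\star(0)|<L$ and $-L<\inf b_\star'\le\sup b_\star'<-\lambda$. An example is $b_\star(x)=-(\lambda+L)x/2$. Put $f_\star:=f_{b_\star}$. By Lemma \ref{lem_basic} and \eqref{interp}, $f_\star$ is smooth and positive, and $b_\star f_\star$ belongs to every $\W^r$. As in \cite{Mar}, the smoothness condition bears on $bf$:
\[
\B(\beta,R):=\{b\in\B\ :\ |bf_b-b_\star f_\star|_\beta\le R\}.
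\]
Let $\mathbb P_b$ be the law of $(X_t)_{t\in[0,T]}$. The law of $X_0$ depends on $b$, and we have no explicit likelihood. The next lemma bounds the information by means of a coupling.

\begin{lemma}\label{lem_info}
Let $\delta>0$ and $\psi\in C_c^\infty(\R)$. Let $b\in\B\cap C^3(\R)$ have bounded second and third derivatives. As $\varepsilon\downarrow0$ with $b+\varepsilon\psi\in\B$,
\[
\hel(\mathbb P_b,\mathbb P_{b+\varepsilon\psi})^2\le\tfrac14\varepsilon^2\mathfrak I_b(\psi)+O(\varepsilon^3),
\]
where
\[
\mathfrak I_b(\psi):=\frac{(1+\delta)T\mathfrak c_H}{\s^2}\int_0^\infty\frac{\E_b|\psi(X_h)-\psi(X_0)|^2}{h^{2H}}dh+C_\delta\|\psi\|_\infty^2.
\]
The constant $C_\delta$ depends neither on $b$ nor on $\psi$. The term $O(\varepsilon^3)$ depends on $b$ only through bounds on $b''$ and $b'''$.
\end{lemma}

\begin{proof}
Take $\overline b:=b+\varepsilon\psi$. By dissipativity, $|Y|+|\dot Y|\le C\varepsilon\|\psi\|_\infty$. Choose $\omega\in C_c^\infty(\R)$ with $\mathbf 1_{[0,T]}\le\omega\le1$ and $\|\omega\|^2<(1+\delta)T$. The process $\widetilde X:=\omega X+(1-\omega)\overline X$ equals $\overline X$ in the remote past, and $X$ on $[0,T]$. It solves $d\widetilde X=\overline b(\widetilde X)dt+\sigma dB+v\,dt$, where
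\[
v:=-\varepsilon\omega\psi(X)-\dot\omega Y+\big[\omega\overline b(X)+(1-\omega)\overline b(\overline X)-\overline b(\widetilde X)\big]
\]
is adapted and compactly supported. We estimate $\|D^\alpha v\|$ by \eqref{gagliardo}.

By Taylor's formula, the bracket is $Y^2$ times a bounded Lipschitz function of $(X,Y,\omega)$, so it contributes $O(\varepsilon^2)$ in sub-Gaussian norm. The term $\dot\omega Y$ contributes at most $C_\delta\varepsilon\|\psi\|_\infty$, and so do the increments of $\omega$ in the first term. What remains is $\varepsilon\omega_t(\psi(X_{t+h})-\psi(X_t))$. By stationarity, $q:=D^\alpha v/\s$ thus satisfies
\[
\E\|q\|^2\le\varepsilon^2\mathfrak I_b(\psi)+O(\varepsilon^3),
\]
and $\|q\|$ has sub-Gaussian norm $O(\varepsilon)$. By \eqref{girsanov}, the law of $(X_t)_{t\in[0,T]}$ under $\rho\,d\mathbb P$ is $\mathbb P_{\overline b}$. Hence
\[
\hel(\mathbb P_b,\mathbb P_{\overline b})^2\le\E(\sqrt\rho-1)^2=\tfrac14\E\|q\|^2+O(\varepsilon^3).\qedhere
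\]
\end{proof}

\begin{theorem}\label{thm_exact}
For every $T>0$, every real $\beta>1$ and every $R>0$, as $N\to\infty$,
\[
\inf_{\widehat b}\sup_{b\in\B(\beta,R)}\E_b\|\widehat b-b\|_{f_b^2}^2
\ \sim\ \sup_{b\in\B(\beta,R)}\E_b\|\widetilde b-b\|_{f_b^2}^2\ \sim\ \mathfrak P_N(\beta,R),
\]
where the infimum is over all estimators and $\mathfrak P_N$ is given by \eqref{pinsker}. The estimator $\widetilde b$ does not depend on $\beta$, $R$ or $b_\star$.
\end{theorem}

\begin{proof}
Step 1 gives the upper bound. For the lower bound, Step 2 builds a localized prior in the manner of Golubev and Nussbaum \cite{GN}, Step 3 shows that it is carried by $\B(\beta,R)$, and Step 4 bounds its Bayes risk.

Put $\nu(\xi):=|\xi|^{a-1}/(\kappa NT)$, and define $m\asymp N^{1/(2\beta+a)}$ by
\begin{equation}\label{bandwidth}
R^2=\frac1\pi\int_0^m\xi^{2\beta}\nu(\xi)\big((m/\xi)^\beta-1\big)d\xi=\frac{\beta\,m^{2\beta+a}}{\pi\kappa NT(\beta+a)(2\beta+a)}.
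\end{equation}
For $w_m(\xi):=(1-|\xi/m|^\beta)_+$, direct integration gives
\begin{equation}\label{value}
R^2m^{-2\beta}+\frac1\pi\int_0^m\nu w_m^2=\frac1\pi\int_0^m\nu w_m=\mathfrak P_N(\beta,R).
\end{equation}

\smallskip\noindent{\bf Step 1.} Use in \eqref{oracle} the filter $w:=\max(w_m,\mathbf 1_{[-\sqrt m,\sqrt m]})$. The squared bias of $bf_b-b_\star f_\star$ is at most $R^2m^{-2\beta}$. That of the smooth function $b_\star f_\star$ is $o(m^{-2\beta})$. The variance term exceeds that of $w_m$ by $O(m^{a/2}/N)=o(\mathfrak P_N)$. So $\mathcal R_N(bf_b)\le(1+o(1))\mathfrak P_N$ uniformly on $\B(\beta,R)$. Theorem \ref{thm_oracle} gives the upper bound, since $N^{-1+o(1)}=o(\mathfrak P_N)$.

\smallskip\noindent{\bf Step 2.} Fix $\delta\in(0,1/4)$. From now on, constants may depend on $\delta,\beta,R,b_\star$. Choose finitely many intervals $I_p$ of a common length $d$, and smooth functions $\chi_p$ with disjoint compact supports, such that
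\[
\mathbf 1_{I_p}\le\chi_p\le1,\qquad\|\chi_p\|^2\le(1+\delta)d,\qquad1-2\delta\le d\sum_pf_p\le1,
\]
where $f_p$ is the minimum of $f_\star$ on the support of $\chi_p$. Let $(u_i)$ be the family of the $O(m)$ functions
\[
\sqrt{2/d}\,\chi_p(x)\cos(\xi x),\quad\sqrt{2/d}\,\chi_p(x)\sin(\xi x)\ ;\quad\xi\in\tfrac{2\pi}d\mathbb Z\cap[\delta m,(1-\delta)m].
\]
It is orthonormal on $I:=\bigcup_pI_p$. Write $p_i$ and $\xi_i$ for the interval and the frequency of $u_i$. Put
\[
u_\theta:=\sum_i\theta_iu_i,\qquad b_\theta:=b_\star+u_\theta/f_\star,\qquad\nu_i:=f_{p_i}\nu(\xi_i),
\]
and $s_i^2:=(1-2\delta)\nu_i((m/\xi_i)^\beta-1)\asymp m^{-2\beta-1}$.

Let $\pi_0$ be a density under which the variables $\theta_i/s_i$ are independent with a fixed common law. We take this law symmetric, with variance $1$ and Fisher information at most $1+\delta$, and with a compactly supported density whose square root is Lipschitz. A smooth truncation of the Gaussian law, rescaled, will do.

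We have $|u_i|_\beta^2\le(1+\delta+o(1))\xi_i^{2\beta}$. By Riemann sums and \eqref{bandwidth}, $\E_{\pi_0}|u_\theta|_\beta^2\le(1-\delta)R^2$ for large $N$. Next, $\|u_\theta\|_{\W^r}\le C_rm^r|\theta|$ for integer $r$, hence for all $r\ge0$ by interpolation. So the matrix of the quadratic form $\theta\mapsto|u_\theta|_\beta^2$ has norm $O(m^{2\beta})$ and size $O(m)$. Therefore,
\[
\var_{\pi_0}|u_\theta|_\beta^2\le Cm^{-4\beta-2}\,m^{4\beta+1}\to0.
\]
For $r\ge2$, Khintchine's inequality shows that the $\mathbb L^r(\R)$-norms of $u_\theta'$ and $u_\theta''$ are $O(m^{1-\beta})$ and $O(m^{2-\beta})$ in probability. By the Gagliardo--Nirenberg inequality, $\|u_\theta'\|_\infty=O(m^{1-\beta+1/r})$ in probability. Taking $r$ large, $m^{(\beta-1)/2}\|u_\theta'\|_\infty\to0$ in probability.

Choose Lipschitz functions $\upsilon_1,\upsilon_2:\R_+\to[0,1]$. The first equals $1$ up to $R\sqrt{1-\delta/2}$ and vanishes beyond $R\sqrt{1-\delta/4}$. The second equals $1$ up to $1/2$ and vanishes beyond $1$. The prior is the density $\pi_1$ proportional to $\Upsilon^2\pi_0$, where
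\[
\Upsilon(\theta):=\upsilon_1(|u_\theta|_\beta)\,\upsilon_2(m^{(\beta-1)/2}\|u_\theta'\|_\infty).
\]
We have just seen that $\int\Upsilon^2\pi_0\to1$. Also $|\partial_i\Upsilon|\le Cm^\beta=o(1/s_i)$. Hence, uniformly in $i$,
\begin{equation}\label{priorinfo}
\mathfrak J_i:=4\int(\partial_i\sqrt{\pi_1})^2\le(1+\delta+o(1))s_i^{-2}.
\end{equation}

\smallskip\noindent{\bf Step 3.} All bounds in this step are uniform on the support of $\pi_1$. The function $\varphi:=u_\theta/f_\star$ is supported in a fixed compact set, and
\[
\|\varphi\|\le Cm^{-\beta},\quad\|\varphi\|_{\W^\beta}\le C,\quad\|\varphi\|_{C^1}\le Cm^{-(\beta-1)/2},\quad\|\varphi^{(j)}\|_\infty\le C_jm^j.
\]
So $b_\theta\in\B$ for large $N$. The Landau--Kolmogorov inequality, between the order $1$ and a large order, improves the last bound to $\|\varphi^{(j)}\|_\infty\le C_jm^{j-1}$ for $j\ge1$.

Let $\Psi:=f_{b_\theta}-f_\star$ and $m':=m^{1+a/(4\beta)}\le N$. Couple the solutions for $b_\star$ and $b_\theta$. By dissipativity, $\|Y_0\|_2+\|\dot Y_0\|_2\le C\|\varphi\|\le Cm^{-\beta}$. We bound $\F\Psi$ on three ranges.
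\begin{itemize}
\item For $|\xi|\le\ell$, we have $|\F\Psi(\xi)|\le|\xi|\,\|Y_0\|_2\le C\ell m^{-\beta}$.
\item For $\ell\le k\le m'$, Inequality \eqref{freeze2} with $U$ constant shows that the $\mathbb L^2$-norm of $\F\Psi$ on $\{k\le|\xi|\le2k\}$ is $\preceq k^{-a}m^{-\beta}$.
\item By Lemma \ref{lem_basic}.(4), the range $|\xi|\ge m'$ makes a negligible contribution to every Sobolev norm of $\Psi$.
\end{itemize}
Thus $\|\Psi\|_{\W^{\beta+a/2}}\preceq m'^{\,\beta-a/2}m^{-\beta}\le m^{-a/4}$. In particular, $f_{b_\theta}\to f_\star$ uniformly. By \eqref{interp}, $\|b_\star\Psi\|_{\W^\beta}\to0$. Since $\W^\beta$ is an algebra, $\|\varphi\Psi\|_{\W^\beta}\to0$. Now
\[
b_\theta f_{b_\theta}-b_\star f_\star=u_\theta+(b_\star+\varphi)\Psi
\quad\text{and}\quad|u_\theta|_\beta\le R\sqrt{1-\delta/4}.
\]
So $b_\theta\in\B(\beta,R)$ for large $N$.

\smallskip\noindent{\bf Step 4 (conclusion).} Given an estimator $\widehat b$ with finite risk, put $\widehat\theta_i:=\int_I(\widehat b-b_\star)f_\star u_i$, clipped to the range of $\theta_i$. By Step 3 and Bessel's inequality,
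\[
\|\widehat b-b_\theta\|_{f_{b_\theta}^2}^2\ge(1-o(1))\sum_i(\widehat\theta_i-\theta_i)^2.
\]
We use the van Trees inequality \cite{GL} in a Hellinger form (see also \cite{TK}), and recall its proof. Fix $N$ and $i$. Let $\theta^\varepsilon$ be $\theta$ with $\varepsilon$ added to its $i$-th coordinate, and put $\mathbb Q_\varepsilon(d\theta,dx):=\pi_1(\theta^\varepsilon)\mathbb P_{b_{\theta^\varepsilon}}^{\otimes N}(dx)d\theta$. Then $\int(\widehat\theta_i-\theta_i)d(\mathbb Q_\varepsilon-\mathbb Q_0)=\varepsilon$. By the Cauchy--Schwarz inequality,
\[
\varepsilon^2\le\big(4\E_{\mathbb Q_0}(\widehat\theta_i-\theta_i)^2+O(\varepsilon)\big)\,\hel(\mathbb Q_\varepsilon,\mathbb Q_0)^2.
\]
Moreover,
\begin{align*}
\hel(\mathbb Q_\varepsilon,\mathbb Q_0)^2\le{}&\int\big(\sqrt{\pi_1(\theta^\varepsilon)}-\sqrt{\pi_1(\theta)}\big)^2d\theta\\
&+N\int\sqrt{\pi_1(\theta^\varepsilon)\pi_1(\theta)}\ \hel(\mathbb P_{b_{\theta^\varepsilon}},\mathbb P_{b_\theta})^2d\theta.
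\end{align*}
Letting $\varepsilon\to0$ and using Lemma \ref{lem_info}, we obtain
\[
\E_{\mathbb Q_0}(\widehat\theta_i-\theta_i)^2\ge\frac1{\mathfrak J_i+N\mathfrak I_i},\qquad\mathfrak I_i:=\int\mathfrak I_{b_\theta}(u_i/f_\star)\pi_1(\theta)d\theta.
\]

Let $i,i'$ be the indices of a cosine and a sine with the same $p$ and $\xi$. The average of $\mathfrak I_{b_\theta}(u_i/f_\star)$ and $\mathfrak I_{b_\theta}(u_{i'}/f_\star)$ is
\[
\frac{(1+\delta)T\mathfrak c_H}{\s^2d}\int_0^\infty\frac{\E_{b_\theta}|(A\mathbf e_\xi)(X_h)-(A\mathbf e_\xi)(X_0)|^2}{h^{2H}}dh+O(1),\qquad A:=\frac{\chi_p}{f_\star}.
\]
Substitute $h=\xi^{-1/H}u$. The numerator is at most $C(1\wedge u^{2H})$. By Lemma \ref{lem_pair}.(2) and Step 3, it tends to $2(1-e^{-\sigma^2u^{2H}/2})\int A^2f_\star$, uniformly in $\theta$ and $\xi$. Since $\int A^2f_\star\le(1+\delta)d/f_p$, Identity \eqref{symbol} gives
\[
N(\mathfrak I_i+\mathfrak I_{i'})/2\le((1+\delta)^2+o(1))/\nu_i.
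\]
Combine this with \eqref{priorinfo} and with the convexity of $x\mapsto1/x$ on each pair $i,i'$. The Bayes risk is then at least
\[
\frac{1-2\delta-o(1)}{(1+\delta)^2}\sum_i\nu_iw_m(\xi_i)\ge\frac{(1-2\delta)^2-o(1)}{(1+\delta)^2}\cdot\frac1\pi\int_{\delta m}^{(1-\delta)m}\nu w_m.
\]
Divide by $\mathfrak P_N$, let $N\to\infty$, and then let $\delta\to0$. By \eqref{value}, the ratio tends to $1$.
\end{proof}

\noindent{\bf Remarks:}
\begin{itemize}
\item By \eqref{regularity}, $bf$ is bounded in $\W^1$ on $\B$. With the filter $\mathbf 1_{[-m,m]}$ and $m=N^{1/(2+a)}$, Theorem \ref{thm_oracle} gives, without any further smoothness assumption,
\[
\sup_{b\in\B}\E_b\|\widetilde b-b\|_{f_b^2}^2\le CN^{-\frac{2H}{1+H}}.
\]
This exponent exceeds $2/3$, whereas \eqref{marie} is at least $N^{-1/4}$ for every $m\ge1$ and every $T$. For $H=3/4$, our rate is $N^{-6/7}$, and that of \cite{Mar} for $\beta=1$ is $N^{-1/15}$.
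\item When $H\downarrow1/2$, we have $a\to1$ and $\kappa\to\sigma^{-2}$. Then \eqref{pinsker} becomes Pinsker's formula with noise variance $\sigma^2/(NT)$.
\item The bounds $\lambda$ and $L$ need not be known. The classes with $(\lambda,L)=(1/K,K)$ increase with $K$, and they exhaust the Lipschitz dissipative drifts. By a diagonal argument, if $K=K_N$ tends to infinity slowly enough, the corresponding estimator satisfies Theorem \ref{thm_oracle} on each of them.
\item Here, calculable means that $\widetilde b$ is a function of the observed paths and of known constants. The deterministic quantities $f_c$ and $\mu_c$ can be evaluated by simulating Equation \eqref{sde} with drift $c$. We make no claim about the cost of the search over $\B_N$.
\end{itemize}

\end{document}
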